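# Critical Values of the Relative Error in Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the relative error statistical query model of Aslam and Decatur, a learner receives each requested probability to within a factor $1\pm\mu$, unless that probability lies below a threshold $\theta$. Many natural algorithms work with a constant $\mu$. We ask whether the value of the constant matters, or whether precision can be boosted in the way that accuracy can.

We show that every value matters. For each $\mu_c\in(0,1)$, we give a class which is learnable in polynomial time, under all distributions, with any relative error $\mu<\mu_c$, and which is not polynomially learnable with any $\mu>\mu_c$. The class consists of parities over a sparse random example space, and the learner is based on list decoding.

We then show that the gap in query complexity can be exponential. For each $\mu_c$, there is a class over $\{0,1\}^n$ which is learnable below $\mu_c$ with $n^{O(\log n)}$ queries of threshold $n^{-O(\log n)}$, while above $\mu_c$ it requires $2^{\Omega(n)}$ queries or an exponentially small threshold.

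## 1 Introduction

A statistical query (SQ) algorithm [13] learns from estimates of probabilities instead of from labelled examples. Aslam and Decatur [2] proposed that the estimates be requested with a relative error $\mu$ and a threshold $\theta$. Their noise-free simulation uses roughly $1/(\mu^2\theta)$ examples, up to a factor for the query space, and their malicious error simulation tolerates an error rate of order $\mu\theta$. They observed that conjunctions, decision lists and axis parallel rectangles are learnable with a *constant* $\mu$, and they used boosting to show that $\mu$ need never depend on the accuracy $\varepsilon$.

Their algorithms use different constants: $1/2$ for conjunctions, and $1/9$ for conjunctions with few relevant variables. In this paper, we ask whether such differences can be essential. If a class is polynomially learnable from estimates accurate to within 1%, is it polynomially learnable from estimates accurate to within 50%?

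There are reasons to expect so. In distribution-free learning, the constants chosen for accuracy and confidence do not affect what is learnable [18]. In approximate counting for self-reducible problems, crude relative estimates can be turned into precise ones [19]. We show that the relative error of a statistical query behaves differently: *no two constants define the same learning model.*

Our first result is that every $\mu_c\in(0,1)$ is the critical relative error of some class. For each $\mu<\mu_c$, this class is learnable in polynomial time under every distribution. For each $\mu>\mu_c$, the number of queries or the inverse threshold must be $n^{\Omega(\log n/\log\log n)}$, even under a known distribution and with unlimited computation. The concepts and the learner are explicit, while the example space is chosen at random.

Our second result shows that the separation does not come from insisting on polynomial bounds. We construct a class whose query complexity jumps at $\mu_c$ from $n^{O(\log n)}$ to $2^{\Omega(n)}$. This class is not explicit, and its learner is efficient only in its use of the oracle.

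To our knowledge, no separation between two constant relative errors was previously known. The equivalence of the relative and additive models [2] allows $\mu$ to be polynomially small. Characterizations by SQ dimension [3] hold up to polynomial changes in the tolerance, and the finer characterization of Feldman [4] still changes it by a constant factor. The closest result in form is the theorem of Feldman and Ghazi [5] that queries on $k+1$ examples are stronger than queries on $k$ examples. Distribution-free SQ learning has also been separated from distribution-specific learning [4] and from dimension complexity [16]. In our separations, the type of query and the learning task stay fixed, and the precision changes by an arbitrarily small constant factor.

The lower bounds follow the usual strategy of answering independently of the target [13, 3]. Most of the work lies in the upper bounds, which must reach the exact critical value under every distribution. The first uses the decoder of Guruswami and Sudan [11], a duality argument from dense model theorems [10, 17], and a decomposition into spread distributions as in [7, 14]. Its classes are related to the lines of [4], and the fact that sparse inputs make parities easier to learn is familiar, for example from [1]. The second upper bound adapts the counting argument by which random functions are shown to be extractors [20]. Relative error has also been studied in private query release [6], where the goal is to answer queries and not to learn from them.

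## 2 Background

We first fix the learning model and then state the decoding result that we use.

### 2.1 Relative Error Statistical Queries

A class $\mathcal F$ consists of $\pm1$-valued functions on an example space $X\subseteq\{0,1\}^n$. For a target $f\in\mathcal F$, a distribution $D$ on $X$ and a query $\chi:X\times\{\pm1\}\to\{0,1\}$, let $P_\chi=\Pr_D[\chi(x,f(x))=1]$. A $(\mu,\theta)$ oracle may return $\perp$ if $P_\chi<\theta$. Any other answer must lie in $[(1-\mu)P_\chi,(1+\mu)P_\chi]$.

A learner must output, with probability at least $2/3$, a hypothesis of error at most $\varepsilon$, for every $f$, every $D$ and every legal oracle. We call $\mathcal F$ *polynomially learnable with relative error $\mu$* if the running time, the time to evaluate a query, and $1/\theta$ can all be bounded by polynomials in $n$ and $1/\varepsilon$.

Our learners are deterministic. They read $\perp$ as $0$ and round all other answers down to multiples of $\theta$. The resulting estimates satisfy

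$$(1-\mu)P_\chi-\theta\le \hat P_\chi\le(1+\mu)P_\chi. \tag{1}$$

Given a list containing the target, a learner can *test* it by asking $[g(x)\ne\ell]$ for each member $g$ and returning any $g$ whose estimate is $0$. The target qualifies, and any qualifying $g$ has error at most $\theta/(1-\mu)$.

Throughout, $\mu$ and $\mu_c$ are constants in $(0,1)$, and $n$ is sufficiently large. Asymptotic notation may depend on these constants, but not on the target, the distribution or the oracle. We write $N^{\underline j}=N(N-1)\cdots(N-j+1)$.

### 2.2 Fitting Curves to Weighted Points

For a prime $p$ and a degree bound $d$, a *curve* is the graph in $\mathbb F_p^2$ of a polynomial of degree less than $d$.

**Theorem 1 (Guruswami and Sudan [11])** *Given nonnegative integer weights $W(u)$ for $u\in\mathbb F_p^2$, one can list all curves $y$ with $\sum_{u\in y}W(u)>\sqrt{d\sum_uW(u)^2}$ in time polynomial in $p$ and $\sum_uW(u)$.*

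## 3 Parity and the Critical Relative Error

In this section, we state three lemmas shared by both constructions. Their proofs are in the appendix.

Fix $\mu_c$ and define $\lambda$ by $e^{-2\lambda}=\mu_c$. Suppose that $N$ is Poisson with mean $\lambda$. Conditioned on $(-1)^N=\sigma$, the moment $E[N^{\underline j}]/\lambda^j$ is proportional to $1+\sigma(-1)^j\mu_c$. These moments therefore oscillate by the factor

$$\frac{1+\mu_c}{1-\mu_c}=\coth\lambda .$$

An oracle with $\mu>\mu_c$ can hide such an oscillation. The first lemma gives a condition under which it can defeat all queries.

**Lemma 1** *Let $\mu>\mu_c$ and $\varepsilon<(1-\mu_c)/2$ be constants. Let $t\to\infty$ be even, with $t=o(\theta|X|)$. Suppose that, for some $\beta=\mu_c+o(1)$, any $j\le t$ distinct examples satisfy*

$$\big|E_{f\in\mathcal F}[f(x_1)\cdots f(x_j)]\big|\le\beta^j .$$

*Then learning $\mathcal F$ to error $\varepsilon$ from a $(\mu,\theta)$ oracle, under the uniform distribution on $X$, requires $e^{\Omega(t)}$ queries.*

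When $\mu<\mu_c$, we fix a constant $K$ with

$$\frac{1+\mu}{1-\mu}<K<\coth\lambda .$$

The second lemma shows that the normalized moments of *every* variable of fixed parity must vary by a factor greater than $K$.

**Lemma 2** *There are an integer $r\ge1$ and, for each $\sigma=\pm1$, nonnegative constants $b_0,\dots,b_r$ and $c_0,\dots,c_r$ such that $\sum_j b_j>K\sum_j c_j$ and, for all integers $N\ge0$,*

$$\sum_{j=0}^r(b_j-c_j)\frac{N^{\underline j}}{\lambda^j}\le 2\cdot\mathbf 1[(-1)^N\ne\sigma].$$

We keep this value of $r$ throughout. The lemma is derived from the following form of truncated inclusion-exclusion, which is Taylor's theorem for $(1-s)^N$ at $s=2$. For every $i\ge1$,

$$\Big|(-1)^N-\sum_{j<i}(-2)^j\binom Nj\Big|\le2^i\binom Ni. \tag{2}$$

The third lemma disposes of examples which are frequent enough to be memorized.

**Lemma 3** *Let $\zeta\le\varepsilon$ and $\theta=\zeta/n$. With $O(n/\zeta)$ queries, and in time polynomial in $n/\zeta$, one can either output a hypothesis of error at most $\varepsilon$, or find a label $\sigma$ and a set $S_0$, the complement of an explicit list, such that*

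1. *every example in $S_0$ has probability less than $\zeta$, and*
2. *$\Pr_D[x\in S_0\wedge f(x)=\sigma]=\Omega(\varepsilon)$.*

## 4 A Critical Error for Polynomial Time Learning

In this section, we show that polynomial learnability depends on the exact value of $\mu$.

### 4.1 The Class

Let $p$ be a prime and $n=p^2$, and identify $\{0,1\}^n$ with the subsets of $\mathbb F_p^2$. Let $k=k(p)$ be an integer with $10\le k\le\ln p/\ln\ln p$, and set

$$d=\lceil p^{2/k}\rceil,\qquad \alpha=\lambda/p,\qquad \Lambda=\lceil\ln^3p\rceil .$$

Note that $\ln^2p\le d\le2p^{1/5}$ and $p^{k}=e^{o(\Lambda)}$.

Let $\pi$ be the distribution on sets which includes each point independently with probability $\alpha$. The example space $X$ consists of $p^k$ independent draws from $\pi$. The class $\mathcal F$ contains, for each curve $y$, the parity

$$f_y(x)=(-1)^{|x\cap y|}.$$

**Theorem 2** *For every $\mu_c\in(0,1)$, the example space can be chosen so that the following hold.*

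1. *For every $\mu<\mu_c$, the class $\mathcal F$ is polynomially learnable with relative error $\mu$. The polynomial does not depend on $k$.*
2. *For every $\mu>\mu_c$ and constant $\varepsilon<(1-\mu_c)/2$, any learner with threshold $\theta\ge p^{1-k}$ makes $\exp(\Omega(n^{1/k}))$ queries.*

Taking $k=\lfloor\ln p/\ln\ln p\rfloor$, we obtain:

**Corollary 1** *For all constants $0<\mu_1<\mu_2<1$, some class is polynomially learnable with relative error $\mu_1$, while with relative error $\mu_2$ the number of queries or $1/\theta$ must be $n^{\Omega(\log n/\log\log n)}$.*

We fix any $X$ with the two properties in the next lemma, which is proved in the appendix.

**Lemma 4** *With probability $1-o(1)$, the following hold.*

*(a) Each example has $(1+o(1))\lambda p$ points, of which at most $\Lambda$ lie on any vertical line. Any two of the $p^k$ examples share at most $\Lambda$ points.*

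*(b) For every $i\ge1$ and every real polynomial $g$ on $\{0,1\}^n$ of degree at most $i$ with $\pi(g>0)\le p^{-2k}$, fewer than $n^{i+2}$ examples satisfy $g(x)>0$.*

### 4.2 Hardness Above the Critical Error

**Proof of Theorem 2, part 2:** Let $t$ be the largest even integer at most $d/(20\lambda)$. Then $t=o(p)$, while $\theta|X|\ge p$. We verify the remaining hypothesis of Lemma 1.

Let $z$ be the symmetric difference of $j$ distinct examples, where $1\le j\le t$. Since $t\Lambda=o(p)$, Lemma 4(a) gives $|z|=(1+o(1))j\lambda p$. It also shows that the number $\nu_i$ of points of $z$ on the $i$th vertical line is at most $p/2$.

The product of the $j$ labels is $(-1)^N$, where $N=|z\cap y|$. For a random curve, $N$ is a sum of $d$-wise independent indicators with means $\nu_i/p$. Let $N'$ be the corresponding sum of independent indicators. Then

$$0\le E(-1)^{N'}=\prod_i(1-2\nu_i/p)\le e^{-2|z|/p}=(\mu_c+o(1))^j .$$

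The first $d$ binomial moments of $N$ and $N'$ agree. Applying (2) to both variables gives

$$|E(-1)^N-E(-1)^{N'}|\le\frac{2(2|z|/p)^d}{d!}\le2(6\lambda t/d)^d\le2e^{-d}.$$

This is $o(\mu_c^j)$, because $\mu_c^j\ge e^{-d/10}$. Lemma 1 now gives the bound $e^{\Omega(d)}$. $\square$

### 4.3 Recovering a Curve from Coarse Moments

For a distribution $P$ on sets, write $P[I]=\Pr_{x\sim P}[I\subseteq x]$. We first show that any diffuse distribution on $X$ has nearly the moments of a distribution with bounded density relative to $\pi$.

**Lemma 5** *Let $P$ be a distribution on $X$ under which each example has probability at most $\eta/(2n^{r+2})$. Then there is a distribution $P'$ on $\{0,1\}^n$, with $P'\le p^{2k}\pi$ pointwise, such that $|P[I]-P'[I]|\le\eta$ whenever $|I|\le r$.*

**Proof:** Suppose not. The distributions $P'\le p^{2k}\pi$ form a compact convex set. By separation, there is a polynomial $g$ of degree at most $r$, whose coefficients have absolute sum $1$, such that $E_Pg>\gamma+\eta$, where $\gamma=\max_{P'}E_{P'}g$.

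Let $T=\{g>\gamma\}$. If $\pi(T)\ge p^{-2k}$, then $\pi$ conditioned on $T$ contradicts the definition of $\gamma$. So Lemma 4(b) applies to $g-\gamma$, and $P(T)\le\eta/2$. Since $|g|\le1$, we get $E_Pg\le\gamma+2P(T)\le\gamma+\eta$, a contradiction. $\square$

We now state the main decoding lemma. A known set $H$ of at most $3k$ points may have been deleted from the plane, and hence from $\pi$ and from every curve. Let

$$\tau=\frac1{d\Lambda^{4r+4}} .$$

**Lemma 6** *Let $Q$ be a distribution with $\pi/(2p)\le Q\le p^{2k}\pi$ and with $Q[\{u\}]\le\tau$ for every point $u$. Let $q(I)=Q[I]/\alpha^{|I|}$. Suppose we are given numbers $\hat q(I)$ for $|I|\le r$, with $\hat q(\emptyset)=1$, such that for some unknown $a$,*

$$a\,q(I)\le\hat q(I)\le Ka\,q(I).$$

*For a curve $y$, let $m_j$ be the average of $q(I)$ over the $j$-element subsets of $y$. Then in polynomial time one can construct a list of curves such that every unlisted curve satisfies $m_i\le(K+o(1))m_j$ for all $0\le i,j\le r$.*

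**Proof:** The case $I=\emptyset$ gives $a\le1\le Ka$, so $q/K\le\hat q\le Kq$. We construct the list in two parts. The first part catches curves whose averages are influenced by a few very large values. The second catches curves whose typical values vary by more than $K$.

*Large values.* We begin by decomposing $Q$, for the analysis only. Let $Q_0$ be the measure not yet removed, initially $Q$. While its total mass is at least $\alpha^r$, choose a set $Z$ maximizing $Q_0[Z]/(2\alpha)^{|Z|}$. Remove the part of $Q_0$ supported on supersets of $Z$, and call it a piece with *core* $Z$.

Comparing $Z$ with the empty set gives $\alpha^r(2\alpha)^{|Z|}\le p^{2k}\alpha^{|Z|}$, so $|Z|\le\Lambda$. Comparing $Z$ with $Z\cup I$ shows that at most a $(2\alpha)^{|I\setminus Z|}$ fraction of the piece contains $I$. Let $z(J)\le Q[J]$ be the total mass of the pieces whose cores contain $J$. Then

$$Q[I]\le\alpha^r+\sum_{J\subseteq I}z(J)(2\alpha)^{|I\setminus J|}. \tag{3}$$

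Let $B=4K^23^r$. Call a set $I$ of at most $r$ points *large* if $\hat q(I)>B^{|I|}$. Call it *minimal* if it is large and no proper subset is large (compare the minimal skewed subcubes of [8]). For a minimal set of size $j$, inequality (3) gives

$$q(I)\le\frac{z(I)}{\alpha^j}+1+3^rKB^{j-1}\le\frac{z(I)}{\alpha^j}+\frac{B^j}{2K}\le\frac{z(I)}{\alpha^j}+\frac{q(I)}2 .$$

Thus $Q[I]\le2z(I)$. Define the computable weights

$$W(u)=\sum_{\text{minimal }I\ni u}\alpha^{|I|}\hat q(I).$$

Since cores have at most $\Lambda$ points, $W(u)\le2K\Lambda^rz(\{u\})$. Moreover $z(\{u\})\le\tau$ and $\sum_uz(\{u\})\le\Lambda$. Therefore

$$\sqrt{d\textstyle\sum_uW(u)^2}\le2K\Lambda^{-r-3/2}.$$

By Theorem 1, applied to the weights $\lfloor p^2W(u)\rfloor$, we can list every curve of total $W$-weight at least $\Lambda^{-r-1}$.

Let $y$ be an unlisted curve, and draw $x$ from $Q$. Every large set contains a minimal set, so $x\cap y$ contains a large set with probability at most $K\Lambda^{-r-1}$. Also, $|x\cap y|>\Lambda$ with probability at most $p^{2k}\lambda^\Lambda/\Lambda!$. Hence, for each $j\le r$,

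$$\sum_{\substack{I\subseteq y\text{ large}\\|I|=j}}Q[I]\le\Lambda^r\cdot K\Lambda^{-r-1}+p^{r+2k}\frac{\lambda^\Lambda}{\Lambda!}=o(1).$$

As $\alpha^j\binom{|y|}j=\Theta(1)$, large sets contribute $o(1)$ to $m_j$. All other sets have $q(I)\le KB^r$. We conclude that *any $o(1)$ fraction of the $j$-element subsets of $y$ contributes $o(1)$ to $m_j$.*

*Typical values.* Let $R=\lceil p^{3/2}\rceil$ and $\delta=p^{-1/5}$, and write $I+u$ for $I\cup\{u\}$. We claim that if $|I|<r$ and $V$ is any set of $R$ points outside $I$, then

$$\frac1R\sum_{u\in V}q(I+u)\in[(1-\delta)q(I),\,(1+\delta)q(I)]. \tag{4}$$

The left side equals $q(I)\,E_Q\big[\,|x\cap V|\;\big|\;I\subseteq x\big]/(\alpha R)$. Under $\pi$ conditioned on $I\subseteq x$, the count $|x\cap V|$ is binomial with mean $\alpha R$. It deviates from this mean by more than $\delta\alpha R/2$ with probability $e^{-\Omega(p^{1/10})}$. The conditioned $Q$ has density at most $2p^{2k+1}$ relative to the conditioned $\pi$, and the count is at most $R$. This proves (4).

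We now compute upper and lower envelopes of the estimates. For $|I|=r$, let $U(I)=L(I)=\hat q(I)$. For smaller $I$, let $V^+(I)$ consist of $R$ points $u\notin I$ with the largest values $U(I+u)$, and let $V^-(I)$ consist of $R$ points with the smallest values $L(I+u)$. Set

$$U(I)=\max\Big\{\hat q(I),\min_{u\in V^+(I)}U(I+u)\Big\},\qquad L(I)=\min\Big\{\hat q(I),\max_{u\in V^-(I)}L(I+u)\Big\}.$$

Downward induction using (4) gives

$$a(1-\delta)^{r-|I|}q(I)\le L(I)\le\hat q(I)\le U(I)\le Ka(1+\delta)^{r-|I|}q(I).$$

By Theorem 1, we add to the list every curve with more than $\sqrt{dR}=o(p)$ points in one of the polynomially many sets $V^\pm(I)$.

Let $y$ be a curve that is still unlisted. Form $\emptyset=I_0\subset I_1\subset\cdots\subset I_r$ by adding random points of $y$. With probability $1-o(1)$, the point added to each $I_i$ lies outside $V^+(I_i)\cup V^-(I_i)$. On this event, $U$ is nonincreasing and $L$ is nondecreasing along the chain. For $i\le j$, it follows that

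$$a\,q(I_j)\le U(I_j)\le U(I_i)\le Ka(1+\delta)^rq(I_i),$$

$$Ka\,q(I_j)\ge L(I_j)\ge L(I_i)\ge a(1-\delta)^rq(I_i).$$

So $q(I_i)\le(K+o(1))q(I_j)$ for all $i$ and $j$ on this event. By the first part, the exceptional chains contribute $o(1)$ to each average, and therefore $m_i\le(K+o(1))m_j+o(1)$. Taking $i=0$ gives $m_j\ge1/K-o(1)$, so the additive term can be absorbed. $\square$

### 4.4 Learning Below the Critical Error

Lemma 6 requires that no point be too frequent. The learner arranges this by conditioning on frequent points, which can happen only $O(k)$ times. It uses the parameters

$$\eta=\frac{\alpha^r}{p^2},\qquad w_0=\frac\varepsilon\Lambda\Big(\frac\tau{\Lambda^2}\Big)^{3k},\qquad \zeta=\frac{w_0\eta}{2n^{r+2}},\qquad\theta=\frac\zeta n .$$

Since $d^k\le2^kp^2$ and $\Lambda^k\le2^kp^3$, we have $\theta=\varepsilon/p^{O(r)}$.

The learner is shown in Figure 1. There, $\hat w(J)$ is the estimate of $w(J)=\Pr_D[x\in S_0\wedge f(x)=\sigma\wedge J\subseteq x]$. The learner does not need to know $X$.

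> **Learn-Curve-Parity**
>
> 1. Apply Lemma 3. If it returns a hypothesis, output it and halt.
> 2. $H:=\emptyset$.
> 3. While some $u\notin H$ has $\hat w(H+u)\ge(\tau/\Lambda)\,\hat w(H)$, set $H:=H+u$.
> 4. For each $I$ disjoint from $H$ with $|I|\le r$, set $\displaystyle\hat q(I):=\frac1{p+1}\Big(\frac{p\,\hat w(H\cup I)}{\alpha^{|I|}\,\hat w(H)}+1\Big)$.
> 5. Construct the list of Lemma 6 and test it.

Figure 1: Learning $\mathcal F$ with relative error $\mu<\mu_c$

**Proof of Theorem 2, part 1:** Suppose that Step 1 does not halt. Then $w(\emptyset)\ge\varepsilon/\Lambda$. By (1), as long as $w(H)\ge w_0$, an iteration of Step 3 retains at least a $\tau/\Lambda^2$ fraction of $w(H)$. Hence $w(H)\ge w_0$ whenever $|H|\le3k$.

If $|H|$ reached $3k$, then at least $w_0/\zeta>n^3$ examples would contain $H$. Containing $H$ is a linear threshold condition of $\pi$-measure $\alpha^{3k}\le p^{-2k}$, so this contradicts Lemma 4(b). Step 3 therefore ends with $|H|<3k$.

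Let $P$ be $D$ conditioned on the event defining $w(H)$. Each example has probability at most $\zeta/w_0$ under $P$, so Lemma 5 supplies a distribution $P'$. Let $Q$ be $(pP'+\pi)/(p+1)$, restricted to the points outside $H$. Then $\pi/(2p)\le Q\le p^{2k}\pi$. The stopping rule of Step 3 gives $Q[\{u\}]=O(\tau/\Lambda+p^{-2})\le\tau$.

Let $\rho=w(H)/\hat w(H)=\Theta(1)$. By (1) and Lemma 5,

$$(1-\mu)\rho P'[I]-O(\eta)\le\frac{\hat w(H\cup I)}{\hat w(H)}\le(1+\mu)\rho P'[I]+O(\eta).$$

Multiply these inequalities by $p/\alpha^{|I|}$, which turns the error terms into $O(1/p)$. Then add the unmultiplied inequalities for $I=\emptyset$. Since $(p+1)q(I)=pP'[I]/\alpha^{|I|}+1\ge1$, we obtain

$$(1-\mu)\rho-o(1)\le\frac{\hat q(I)}{q(I)}\le(1+\mu)\rho+o(1).$$

By the choice of $K$, all hypotheses of Lemma 6 hold.

It remains to show that the target curve $y$ is listed. On the support of $P$, the label is fixed and $H\subseteq x$. Therefore $N=|x\cap(y\setminus H)|$ has a fixed parity. If $y$ were unlisted, then all its averages $m_j$ would lie in $[m,(K+o(1))m]$ for some $m=\Theta(1)$. By the definition of $Q$, we would also have $E_P[N^{\underline j}]/\lambda^j=m_j+o(1)$. Taking expectations in Lemma 2, for the parity of $N$, would give

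$$0\ge m\Big(\sum_jb_j-K\sum_jc_j\Big)-o(1)>0 .$$

Thus $y$ is listed, and the test returns a hypothesis of error at most $\varepsilon$. Every step takes time polynomial in $p$ and $1/\varepsilon$. $\square$

If $\lambda$ is irrational, the learner may compute with a fixed nearby rational. This changes each $\hat q(I)$ by a factor as close to $1$ as desired, which the slack in the choice of $K$ absorbs.

## 5 An Exponential Gap in Query Complexity

The learner above pays for each frequent point on which it conditions, and this limits the size of $X$. In this section, we remove the limit by placing independent parity tests at the nodes of a tree. Whatever the distribution, the learner will be able to steer examples to many different tests.

**Theorem 3** *For every $\mu_c\in(0,1)$, there are classes $\mathcal G_n$ of at most $2^n$ functions on $\{0,1\}^n$ such that the following hold.*

1. *For every $\mu<\mu_c$, the class $\mathcal G_n$ is learnable with $n^{O(\log n)}/\varepsilon$ queries of relative error $\mu$ and threshold $\varepsilon n^{-O(\log n)}$.*
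2. *For every $\mu>\mu_c$ and constant $\varepsilon<(1-\mu_c)/2$, any learner with threshold $\theta\ge2^{-n/2}$ makes $2^{\Omega(n)}$ queries.*

### 5.1 The Class

Let $M=n^5$, $p=n^4$ and $m=\lfloor\lambda p\rfloor$. A *node* is a string of length at most $n$ over the alphabet $[M]$. A *random profile* assigns to each node $v$, independently,

- a set $A_v\subseteq[M]$, containing each letter independently with probability $n^{-3}$, except that $A_v=\emptyset$ if $|v|=n$; and
- a uniformly random string $a_v\in[p]^m$.

Give each example $x\in\{0,1\}^n$ an independent random profile $(A^x_v,a^x_v)$. A further profile $y$ defines a function $f_y$ as follows. Start at the empty node. While $A^x_v\cap A^y_v$ is nonempty, append its least letter to $v$. At the node where this *walk* stops, output $(-1)^N$, where $N$ is the number of positions at which $a^x_v$ and $a^y_v$ agree.

The class $\mathcal G_n$ consists of the functions defined by $2^n$ independent random profiles. Averages over the class count repetitions.

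Let $T_x$ be the set of nodes reachable from the root by steps $v\to vu$ with $u\in A^x_v$. The following lemma is proved in the appendix, and we fix example profiles that satisfy it.

**Lemma 7** *With probability $1-o(1)$, the following hold for all nodes $v$ and examples $x\ne x'$.*

*(a) $|A^x_v|\le2n^2$, and the strings $a^x_v$ and $a^{x'}_v$ agree in at most $n^2$ positions.*

*(b) $|T_x\cap T_{x'}|\le n$.*

*(c) If $|v|<n$, then the sets $A_v$ of any $M$ distinct examples together contain at least $M/2$ letters.*

### 5.2 Hardness Above the Critical Error

**Proof of Theorem 3, part 2:** Let $t=\Theta(n)$ be the largest even integer with $\mu_c^t\ge2^{-n/4}$. Fix $j\le t$ distinct examples, let $y$ be a random profile, and condition on all the sets $A^y_v$. This determines where the $j$ walks stop.

Suppose that $j_v$ walks stop at $v$. Let $\nu_i$ be the number of symbols that occur an odd number of times at position $i$ of their strings. By Lemma 7(a), $\sum_i\nu_i\ge j_vm-j_v^2n^2$. The product of their labels has expectation

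$$0\le\prod_i(1-2\nu_i/p)\le(\mu_c+o(1))^{j_v}.$$

Different nodes use independent strings, so the product of all $j$ labels has expectation in $[0,(\mu_c+o(1))^j]$.

There are $2^{O(n^2)}$ choices of the examples. By Hoeffding's inequality, except with probability $\exp(-2^{\Omega(n)})$, all the corresponding averages over $\mathcal G_n$ are within $2^{-n/3}=o(\mu_c^t)$ of their expectations. Lemma 1 then applies. $\square$

### 5.3 Learning Below the Critical Error

The learner asks a quasi-polynomial family of queries and then tests every concept that could have produced the answers. Set

$$\kappa=\lceil2\log_2n\rceil,\qquad s=n^{-10\kappa},\qquad\zeta=\varepsilon s^2/n,\qquad\theta=\zeta/n .$$

The learner first applies Lemma 3. Suppose that this returns $S_0$ and $\sigma$. For a set $S$ of examples, let $w(S)=\Pr_D[x\in S\wedge f(x)=\sigma]$, and let $\hat w(S)$ be its estimate.

A *state* is a pair $(v,S)$ such that $S\subseteq S_0$ and $v\in T_x$ for all $x\in S$. It is *heavy* if $\hat w(S)\ge s\,\hat w(S_0)$. For a letter $u$, write $S^u=\{x\in S:u\in A^x_v\}$.

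To *clean* a heavy state, repeatedly remove from $S$ any nonempty $S^u$ whose estimate is less than $n^{-7}$ times the initial estimate of $S$. Each letter is removed at most once, so cleaning loses an $O(n^{-2})$ fraction of $w(S)$.

Let $C$ be the set of letters $u$ for which $S^u$ is nonempty after cleaning. Every $u\in C$ has $w(S^u)=\Omega(n^{-7})w(S)$. The cleaned set has weight $\Omega(s\varepsilon)$, so it contains more than $M$ examples. Parts (b) and (c) of Lemma 7 therefore give

$$|v|<n\qquad\text{and}\qquad|C|\ge M/2. \tag{5}$$

For each $u\in C$, a cleaned state has two successors: we may *descend* to $(vu,S^u)$, or *delete* $u$ and pass to $(v,S\setminus S^u)$. Starting from the root and $S_0$, the learner visits and cleans all heavy states that can be reached through heavy states with at most $\kappa$ deletions. At each cleaned state, it estimates the weights of

- the set $S$, and the sets $S^u$ and $S\setminus S^u$ for all $u$; and
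- the sets $S^{I,z}=\{x\in S:a^x_v\text{ reads }z\text{ at }I\}$, for every sequence $I$ of $r$ distinct positions and every $z\in[p]^r$.

We bound the number of visited states. Draw $x$ and $x'$ independently from $S_0$, in proportion to $w$. They coincide with probability $O(s^2/n)$, while the node of any heavy state lies in $T_x\cap T_{x'}$ with probability $\Omega(s^2)$. If there are $L$ such nodes, Lemma 7(b) gives

$$L\cdot\Omega(s^2)\le n+L\cdot O(s^2/n),$$

so $L=O(n/s^2)$. A visited state is determined by its node and by the depths and letters of its successive deletions. Thus there are at most $L(nM+1)^\kappa=n^{O(\log n)}$ visited states. Including Lemma 3, the learner has asked at most $Y=n^{O(\log n)}/\varepsilon$ queries.

Call the sequence of estimates a *transcript*. A profile $y$ is *compatible* with a transcript if the transcript can arise with target $f_y$, for some distribution and some legal oracle.

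**Lemma 8** *Fix a transcript in which Lemma 3 returns $S_0$ and $\sigma$. A random profile is compatible with it with probability $e^{-\Omega(n^2)}$.*

**Proof:** We may assume that some legal run produces the transcript. Let $w$ be the weights in one such run, fixed before the random profile $y$ is drawn. We first find $n^2$ states whose examples are all steered to distinct nodes. We then show that each of these states refutes $y$ with constant probability.

*Finding the states.* Start at the cleaned root state. At a cleaned state $(v,S)$, let $u$ be the least letter of $C\cap A^y_v$. If $\hat w(S\setminus S^u)<\hat w(S)/n$, descend along $u$. Otherwise, *fork* into two branches. The first descends along $u$. The second deletes $u$, cleans, and descends along the least letter of $A^y_v$ in the new set $C$. Every new state is cleaned, and a branch ends after its $\kappa$th fork.

A step without a fork retains a $1-O(1/n)$ fraction of the weight. Each branch of a fork retains an $\Omega(n^{-8})$ fraction. A branch has at most $n$ steps, so all weights encountered are $\Omega(n^{-9\kappa})w(S_0)$. Hence all these states are heavy and were visited by the learner.

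By (5) and a union bound over the visited states, the process meets an empty set $C\cap A^y_v$ with probability at most $n^{O(\log n)}e^{-n^2/2}$. Otherwise, every branch completes $\kappa$ forks, since heavy states never reach depth $n$. We obtain $2^\kappa\ge n^2$ final states, none of whose nodes is a prefix of another.

For each final state $(v,S)$, the walk of every $x\in S$ passes through $v$. Indeed, at each descent from a node $v'$ along a letter $u$, we had $u\in A^x_{v'}\subseteq C$, and $u$ was the least letter of $C\cap A^y_{v'}$.

The process has not examined $(A^y_v,a^y_v)$ at any final node. Conditioned on its history, these pairs are independent and have their original distribution. It therefore suffices to give, for each final state, an event of probability $\Omega(1)$ which depends only on this pair and which makes $y$ incompatible.

*Refuting $y$ at one state.* By Lemma 7(a), the sum $\sum_{u\in A^y_v}w(S^u)$ has expectation at most $2w(S)/n$. So with probability $1-o(1)$,

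$$\sum_{u\in A^y_v}w(S^u)\le w(S)/\sqrt n. \tag{6}$$

For $0\le j\le r$, define

$$G_j=\frac{p^j}{w(S)}\,E_I\sum_z\hat w(S^{I,z}).$$

Here $I$ is a uniformly random sequence of $r$ distinct positions, and the sum is over those $z$ whose first $j$ symbols match $a^y_v$ at the first $j$ positions of $I$. Averaging over $a^y_v$ gives

$$E[G_j]=G_0\ge1-\mu-o(1)\quad\text{for every }j.$$

Let $N(x)$ be the number of agreements between $a^x_v$ and $a^y_v$. For any weight function $w'$ that can produce the transcript, put

$$G_j(w')=\frac1{w(S)}\sum_{x\in S}w'(x)\frac{N(x)^{\underline j}}{\lambda^j}.$$

Since $m^{\underline j}=(1-o(1))(\lambda p)^j$ and $p^r\theta=o(w(S))$, inequality (1) implies

$$(1-\mu)G_j(w')-o(1)\le G_j\le(1+\mu+o(1))G_j(w'). \tag{7}$$

Each $N(x)$ is binomial with mean at most $\lambda$. Taking $w'=w$ in (7) and applying Jensen's inequality gives $E[G_j^2]=O(1)$. The variable

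$$\Delta=\sum_j(b_j-Kc_j)G_j,$$

with the constants of Lemma 2 for the label $\sigma$, thus has a positive mean of order $1$ and a bounded second moment. By Cauchy–Schwarz, $\Delta\ge E[\Delta]/2$ with probability at least $E[\Delta]^2/(4E[\Delta^2])=\Omega(1)$.

Suppose that this event and (6) both occur, and that $y$ is compatible, with weights $w'$. By (1) and (6), the examples of $S$ whose walks continue past $v$ have $w'$-weight $o(w(S))$. Every other example of $S$ with positive $w'$-weight stops at $v$, and so satisfies $(-1)^{N(x)}=\sigma$. Lemma 2 gives

$$\sum_j(b_j-c_j)G_j(w')\le o(1).$$

By (7) and the choice of $K$, this implies $\Delta\le o(1)$, a contradiction. $\square$

**Proof of Theorem 3, part 1:** If $\varepsilon<2^{-n}$, the learner tests the whole class. Otherwise, round $\varepsilon$ down to a power of two. Each estimate takes one of $O(1/\theta)=2^{O(n)}$ values, so there are $2^{O(nY)}$ transcripts. This set of transcripts does not depend on the choice of $\mathcal G_n$.

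By Lemma 8, the probability that some transcript is compatible with $Y$ of the $2^n$ chosen profiles is at most

$$2^{O(nY)}\big(2^ne^{-\Omega(n^2)}\big)^Y=e^{-\Omega(n^2)}.$$

The same bound holds after a union over the $O(n)$ values of $\varepsilon$. Outside this event, the learner finishes by testing fewer than $Y$ compatible concepts, among which is the target.

It suffices to treat rational $\mu<\mu_c$, since an oracle for one relative error is legal for every larger one. For each such $\mu$, the failure probabilities here and in Section 5.2 are summable over $n$. By the Borel–Cantelli lemma, almost every sequence $(\mathcal G_n)$ satisfies both parts of the theorem, for each $\mu$ and all sufficiently large $n$. $\square$

## 6 Conclusions

We have shown that the constant relative errors define a continuum of distinct models of polynomial, distribution-free learning. We have also shown that an arbitrarily small constant improvement in precision can reduce the query complexity from exponential to quasi-polynomial. Thus the relative error, unlike the accuracy, admits no general boosting procedure, even with quasi-polynomial overhead.

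Some restriction on the threshold is necessary in these lower bounds. With $\theta=\varepsilon2^{-O(n)}$ and any constant $\mu<1$, a learner can find a counterexample to a hypothesis of error above $\varepsilon$ one bit at a time, always following the larger estimate. The halving algorithm then learns any finite class with $O(n\log|\mathcal F|)$ queries.

We have not obtained a single class which is polynomially learnable below $\mu_c$ and has complexity $2^{n^{\Omega(1)}}$ above it. It also remains open to make the example space of Theorem 2 explicit.

## A Appendix

This appendix contains the deferred proofs.

### A.1 Proofs of Lemmas 1 through 3

**Proof of Lemma 1:** Decreasing $\mu$ only helps the learner, so assume that $\mu>\mu_c$ and $(1-\mu)/2>\varepsilon$.

Write a query as $\chi(x,\ell)=\phi(x)+\ell\psi(x)$, where $\psi(x)\in\{0,\pm\frac12\}$ and $|\psi|\le\phi$. Let $\Phi$ be the average of $\phi$ over $X$. The oracle answers $\perp$ if $\Phi<\theta/2$, which is legal since $P_\chi\le2\Phi$. Otherwise it proposes the answer $(1-\mu^2)\Phi$, which is legal whenever $|P_\chi-\Phi|\le\mu\Phi$. If the proposal is illegal, it answers truthfully.

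Suppose that $\Phi\ge\theta/2$. Let $S$ be the support of $\psi$, so that $|S|\le2\Phi|X|$. Let $\xi_x$, for $x\in S$, be independent signs of mean $\beta$. Expanding the powers and comparing term by term gives

$$E_f\Big(\sum_x2\psi(x)f(x)\Big)^t\le E\Big(\sum_{x\in S}\xi_x\Big)^t\le\big(\beta|S|+2\sqrt{t|S|}\big)^t.$$

The last step uses Minkowski's inequality, symmetrization and Khintchine's inequality. By Markov's inequality,

$$\Pr_f\big[|P_\chi-\Phi|>\mu\Phi\big]\le\bigg(\frac{\beta+2\sqrt{t/(\theta|X|)}}{\mu}\bigg)^t=e^{-\Omega(t)}.$$

Fix the learner's coins and run it on the proposed answers, which do not depend on $f$. Suppose that it makes $Y$ queries and outputs $h$. Apply the bound to these queries and to $[h(x)\ne\ell]$, for which $\Phi=1/2$. Except with probability $(Y+1)e^{-\Omega(t)}$ over $f$, all the proposals are legal and $h$ has error at least $(1-\mu)/2>\varepsilon$. Averaging over the coins proves the lemma. $\square$

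**Proof of Lemma 2:** Write $B_j=2^j\binom Nj$. Let $B_{\rm odd}$ and $B_{\rm even}$ be the sums of $B_j$ over odd and even $j$, respectively, with $1\le j<r$. The two sides of (2) give

$$B_{\rm odd}-(B_{\rm even}+B_r)\le2\cdot\mathbf 1[N\text{ odd}],$$

$$(2+B_{\rm even})-(B_{\rm odd}+B_r)\le2\cdot\mathbf 1[N\text{ even}].$$

Since $B_j=\frac{(2\lambda)^j}{j!}\cdot\frac{N^{\underline j}}{\lambda^j}$, these have the required form for $\sigma=1$ and $\sigma=-1$. As $r\to\infty$, the ratios $\sum b_j/\sum c_j$ tend to

$$\frac{\sinh2\lambda}{\cosh2\lambda-1}\qquad\text{and}\qquad\frac{\cosh2\lambda+1}{\sinh2\lambda}.$$

Both limits equal $\coth\lambda>K$. $\square$

**Proof of Lemma 3:** We use a prefix search, as in [15], on the strings $(\ell,x)$. Keep a prefix if its estimate is at least $(1-\mu)\zeta/2$, and query both extensions of each kept prefix. By (1), every prefix of probability at least $\zeta$ is kept, and every kept prefix has probability $\Omega(\zeta)$. So the search uses $O(n/\zeta)$ queries.

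The complete strings found have positive probability and are therefore correctly labelled. Let $S_0$ consist of all other examples, and ask $[x\in S_0\wedge\ell=\sigma]$ for both labels. If both estimates are below $(1-\mu)\varepsilon/4$, then $D(S_0)\le\varepsilon$, and we output the table of examples found. Otherwise, one of the two labels satisfies the second condition. $\square$

### A.2 Proofs of Lemmas 4 and 7

**Proof of Lemma 4:** The size of an example differs from $\lambda p$ by more than $p^{2/3}$ with probability $e^{-\Omega(p^{1/3})}$. The other quantities in (a) are binomial with bounded mean, so each exceeds $\Lambda$ with probability at most $e^{-\Lambda}$. There are $e^{o(\Lambda)}$ such events, which proves (a).

For (b), the polynomials of degree at most $i$ on the cube form a space of dimension at most $2n^i$. By Sauer's lemma (see [12]), they define at most $(2^n+1)^{2n^i}\le2^{4n^{i+1}}$ sets $\{g>0\}$. A fixed set of measure at most $p^{-2k}$ contains $L=n^{i+2}$ of the draws with probability at most $\binom{p^k}Lp^{-2kL}\le p^{-kL}$. The sum over all these sets and all $i$ is $o(1)$. $\square$

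**Proof of Lemma 7:** There are $e^{O(n\log n)}$ choices of a node and two examples. For each choice, (a) fails with probability $e^{-\Omega(n^2)}$, by the Chernoff bound.

If (b) fails, then $T_x\cap T_{x'}$ contains a rooted subtree with $n$ edges. There are at most $(4M)^n$ such subtrees, since there are at most $4^n$ ordered trees with $n$ edges [9]. Each lies in $T_x\cap T_{x'}$ with probability $n^{-6n}$. Summing over pairs of examples gives at most $(16/n)^n$.

If (c) fails at a given node, then some $M$ examples all miss some set of more than $M/2$ letters. This has probability at most $2^{nM}2^Me^{-Mn^2/2}$, which is $o(1)$ even after summing over the nodes. $\square$
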